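# CONCENTRATION AT INFINITY AND THE MEAN FIELD LIMIT OF HAMILTON-JACOBI EQUATIONS ON SPACES OF PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order Hamilton-Jacobi equations for $N$ interacting particles are considered. The Hamiltonian is a 2-homogeneous function $h_\infty$ of the momentum up to lower order terms, and the terminal cost is Lipschitz on the Wasserstein space $\mathscr P_2(\mathbb R^d)$. We show that the solutions converge to the viscosity solution on $\mathscr P_2(\mathbb R^d)$ for every such cost if and only if $h_\infty$ is convex or concave. For an indefinite quadratic Hamiltonian, this fails even with a smooth bounded cost, because one particle can carry a macroscopic part of the second moment. We enlarge $\mathscr P_2(\mathbb R^d)$ to a locally compact space that records such particles, together with a defect measure at infinity. If the cost is also continuous at infinity, the particle solutions converge to the unique continuous Lipschitz solution of an equation on this space. If the cost is weakly continuous, the usual limit is recovered without convexity.

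**Key words.** Wasserstein space, viscosity solutions, mean field limit, differential games, weak topology

**MSC codes.** 35F21, 35R15, 49L25, 49N70

**1. Introduction.** We study the Hamilton-Jacobi equation

$$-\partial_tV+\int_{\mathbb R^d}h\big(x,D_\mu V(t,\mu)(x),\mu\big)\,d\mu(x)=0,\qquad V(T,\cdot)=\mathfrak J,\tag{1.1}$$

on the space $\mathscr P_2(\mathbb R^d)$ of probability measures with finite second moment $\mathbf m_2$. When $h$ is convex in the momentum, it describes a population steered by one planner. In general, it describes a zero-sum game between two planners. It is meant to replace, for large $N$, the equation

$$-\partial_tV_N+\frac1N\sum_{i=1}^Nh\big(x_i,N\nabla_{x_i}V_N,\mu_{\mathbf x}\big)=0,\qquad V_N(T,\mathbf x)=\mathfrak J(\mu_{\mathbf x}),\tag{1.2}$$

where $\mathbf x\in(\mathbb R^d)^N$ and $\mu_{\mathbf x}:=\frac1N\sum_i\delta_{x_i}$. We say that the *mean field limit holds* if, for all $t\in[0,T]$,

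$$V_N(t,\mathbf x^N)\to V(t,\mu)\qquad\text{whenever }W_2(\mu_{\mathbf x^N},\mu)\to0.\tag{1.3}$$

For control problems, (1.3) can be obtained from the trajectories [8, 17]. Without convexity, the known proofs use compactness. Gangbo, Mayorga and Święch [15] work with data that are uniformly continuous for a distance $W_r$ with $r<2$, for which $W_2$-balls are compact; see also [13]. The results of [4, 12] are set on the torus. On the other hand, (1.1) is well posed for $W_2$-Lipschitz costs and Hamiltonians of quadratic growth, by the Hilbertian theory of Crandall and Lions [10, 11]. To our knowledge, the validity of (1.3) in this class has not been decided.

Our starting point is the work of Aussedat and Hermosilla [2]. They characterize the value function of a control problem by doubling variables in the weak topology $\Theta$ of [16]. A sequence converges in $\Theta$ when it converges narrowly with bounded second moments. Balls are then compact, but some information is lost. Indeed, for any $z\in\mathbb R^d$,

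$$(1-\varepsilon)\mu+\varepsilon\delta_{z/\sqrt\varepsilon}\ \xrightarrow{\ \Theta\ }\ \mu\qquad\text{as }\varepsilon\searrow0,\tag{1.4}$$

while the second moments tend to $\mathbf m_2(\mu)+|z|^2$. We ask whether what $\Theta$ forgets has any effect on the equation.

It does. With a quadratic running cost, a player can produce (1.4) at a price independent of $\varepsilon$. In the game with $N$ particles, the player may take $\varepsilon=1/N$ and move a single particle, which the opponent cannot split. In (1.1), every piece of mass can be split. This difference does not vanish as $N\to\infty$.

To describe it, we first attach to $\mu$ a concentration measure in the manner of [1, 14].

Definition 1.1 (Completion). *Let $\mathcal C_m$ be the set of continuous $g:\mathbb R^m\to\mathbb R$ for which there is a continuous positively 2-homogeneous $g_\infty$ with $g-g_\infty=o(|x|^2)$ at infinity. Let $\overline{\mathscr P}_2$ be the set of pairs $(\mu,\Lambda)$, with $\mu\in\mathscr P_2(\mathbb R^d)$ and $\Lambda$ a finite nonnegative measure on $\mathbb S^{d-1}$. It carries the weakest topology for which the maps $\int g\,d\mu+\int g_\infty d\Lambda$, $g\in\mathcal C_d$, are continuous. A cost is* continuous at infinity *if it is the restriction to $\{\Lambda=0\}$ of a continuous map $\overline{\mathfrak J}:\overline{\mathscr P}_2\to\mathbb R$.*

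Every $\Theta$-continuous cost is continuous at infinity, with $\overline{\mathfrak J}(\mu,\Lambda)=\mathfrak J(\mu)$. So is every continuous function of the mean and the covariance matrix.

**1.1. Main contributions and standing assumptions.** We work under the following hypotheses.

*Hypothesis* 1.2. The cost $\mathfrak J:\mathscr P_2(\mathbb R^d)\to\mathbb R$ is Lipschitz with respect to $W_2$.

*Hypothesis* 1.3. There are $C>0$ and a positively 2-homogeneous $h_\infty:\mathbb R^d\to\mathbb R$ such that, for all values of the arguments,

- $|h(x,p,\mu)-h(y,p,\nu)|\le C(1+|p|)\big(|x-y|+W_1(\mu,\nu)\big)$;
- $|h(x,p,\mu)-h(x,q,\mu)|\le C(1+|p|+|q|)|p-q|$;
- for each $\delta>0$ there is $C_\delta$ with $|h(x,p,\mu)-h_\infty(p)|\le\delta|p|^2+C_\delta$.

A typical example is $h_\infty(p)+b(x,\mu)\cdot p+\ell(x,\mu)$, with $h_\infty$ locally Lipschitz and $b,\ell$ bounded and Lipschitz (for $W_1$ in the measure variable). Under these hypotheses we prove three results.

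First, *the mean field limit holds for every Lipschitz cost if and only if $h_\infty$ is convex or concave* (Theorem 5.6). The lower order terms play no role. For an indefinite quadratic form on $\mathbb R^2$, the limit fails with a smooth bounded cost (Proposition 5.7).

Second, if $\mathfrak J$ is continuous at infinity, then *$V_N$ converges without any convexity, and we identify the limit* (Theorem 4.3). It depends on a measure $\mu$, a measure $\lambda$ on the sphere, and the rescaled positions $z_i$ of the particles at distance of order $\sqrt N$. It is the unique continuous Lipschitz viscosity solution of an equation that reads formally

$$-\partial_t\mathcal V+\int h(x,D_\mu\mathcal V,\mu)\,d\mu+\int h_\infty(D_\lambda\mathcal V)\,d\lambda+\sum_ih_\infty(\nabla_{z_i}\mathcal V)=0.\tag{1.5}$$

Here $D_\lambda\mathcal V$ is the gradient of the 2-homogeneous extension of the first variation in $\lambda$. For $h_\infty=|p|^2$, the corresponding term is the Hellinger-Kantorovich Hamiltonian of [18], up to normalization. The new variables affect the value even when they vanish initially.

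Third, *if $\mathfrak J$ is $\Theta$-continuous, the mean field limit holds for every $h_\infty$*, and along all $\Theta$-convergent sequences (Theorem 5.2). Thus the weak topology of [2] rules out an actual failure of the model.

We treat only first order equations. When $h_\infty$ is neither convex nor concave and $\mathfrak J$ is not continuous at infinity, we do not claim that $V_N$ converges.

Section 2 recalls the Hilbertian theory. The enlarged state space is built in Section 3, and equation (1.5) is studied in Section 4. Section 5 determines when (1.3) holds.

**2. Preliminary material.**

**2.1. Lifts.** Let $E:=L^2((0,1);\mathbb R^d)$, with norm $\|\cdot\|$. We regard its elements as random variables, with expectation $\mathbb E$ and law $\mathcal L(X)$. Two variables with the same law differ by a measure preserving bijection of $(0,1)$, up to an arbitrarily small error [7, Section 6]. Hence a continuous function that is invariant under these bijections depends only on the law. Likewise, $W_2(\mathcal L(X),\mathcal L(Y))$ is the infimum of $\|X'-Y\|$ over the $X'$ with the law of $X$. We use the same symbol for a function of measures and for its lift to $E$.

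We identify $(\mathbb R^d)^N$ with the subspace $E_N$ of functions that are constant on each cell $(\frac{i-1}N,\frac iN)$. The orthogonal projection onto $E_N$ is denoted $\Pi_N$. Set

$$H(X,P):=\mathbb E\,h\big(X,P,\mathcal L(X)\big).$$

Then (1.2) is the equation $-\partial_tv+H(X,Dv)=0$ on $E_N$. As in [15], we understand (1.1) as the same equation on $E$. By Hypothesis 1.3, there is $C_0$ such that

$$\begin{gathered}|H(X,0)|\le C_0,\qquad|H(X,P)-H(Y,P)|\le C_0(1+\|P\|)\|X-Y\|,\\|H(X,P)-H(X,Q)|\le C_0(1+\|P\|+\|Q\|)\|P-Q\|.\end{gathered}\tag{2.1}$$

**2.2. Viscosity solutions in Hilbert spaces.** We use the following classical facts.

Proposition 2.1 ([10, 11]). *Let $H$ satisfy (2.1) on a real Hilbert space.*

1. *Each Lipschitz terminal datum gives a unique Lipschitz viscosity solution. Its Lipschitz constant depends only on $C_0$, $T$ and that of the datum. If $H$ does not depend on $X$, its Lipschitz constant in $X$ is at most that of the datum.*
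2. *Let $u$ and $v$ be a Lipschitz subsolution and supersolution, both $L$-Lipschitz in $X$. With $c:=C_0(1+2L)$,*
$$(u-v)(t,X)\le\sup\big\{(u-v)(T,Y)\ \big|\ \|Y-X\|\le c(T-t)\big\}.\tag{2.2}$$

The local form (2.2) follows from the global comparison principle. Indeed, after composing $H$ with the projection onto $\{\|P\|\le L\}$, the function $v(s,Y)+2L(\|Y-X\|-c(s-t))^+$ is a supersolution on $[t,T]$.

In particular, $V$ and all the $V_N$ exist and share a Lipschitz constant. By uniqueness, they depend only on the law.

**3. Profiles of particle systems.** We now record the particles at distance of order $\sqrt N$. The construction is in the spirit of concentration-compactness [19]. A similar localization on one coordinate is known for constrained random vectors [9].

**3.1. The space of profiles.**

Definition 3.1. *A* profile *on $\mathbb R^m$ is a triple $\omega=(\mu,\lambda,\pi)$, where*

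- *the* bulk *$\mu$ belongs to $\mathscr P_2(\mathbb R^m)$;*
- *the* defect *$\lambda$ is a finite nonnegative measure on $\mathbb S^{m-1}$;*
- *the* condensate *$\pi=\sum_i\delta_{z_i}$ is a point measure on $\mathbb R^m\setminus\{0\}$ with $\sum_i|z_i|^2<\infty$.*

*The set of profiles is denoted $\mathscr S_m$. For $g\in\mathcal C_m$, put*

$$\langle\omega,g\rangle:=\int g\,d\mu+\int g_\infty\,d\lambda+\sum_ig_\infty(z_i).$$

*We write $\omega_n\to\omega$ if $\langle\omega_n,g\rangle\to\langle\omega,g\rangle$ for all $g\in\mathcal C_m$, and $\pi_n\to\pi$ vaguely on $\mathbb R^m\setminus\{0\}$. For configurations $\mathbf x^N\in(\mathbb R^m)^N$, with $N\to\infty$ along some sequence, we write $\mathbf x^N\to\omega$ if*

$$\frac1N\sum_ig(x_i^N)\to\langle\omega,g\rangle\quad\forall g\in\mathcal C_m,\qquad\sum_i\delta_{x_i^N/\sqrt N}\to\pi\ \text{ vaguely on }\mathbb R^m\setminus\{0\}.$$

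We call $\langle\omega,|x|^2\rangle$ the *energy* of $\omega$. We set $\Lambda_\pi:=\sum_i|z_i|^2\delta_{z_i/|z_i|}$ and $\langle x\rangle:=(1+|x|^2)^{1/2}$. The compactification of $\mathbb R^m$ by a sphere at infinity is denoted $\overline{\mathbb R^m}$.

Lemma 3.2. *The space $\mathscr S_m$ is metrizable and the sublevel sets of the energy are compact. In particular, $\mathscr S_m$ is locally compact. Every sequence of configurations with $N\to\infty$ and $\sup\|\mathbf x^N\|<\infty$ has a subsequence that converges to a profile.*

*Proof.* Represent a profile by the pair $(\langle x\rangle^2\mu+\lambda+\Lambda_\pi,\ \pi)$, where the measures on the sphere are placed at infinity. Represent a configuration by $(\langle x\rangle^2\mu_{\mathbf x},\ \sum_i\delta_{x_i/\sqrt N})$. Both convergences then amount to weak convergence on $\overline{\mathbb R^m}$ in the first entry and vague convergence in the second. This topology is metrizable.

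If the energies are bounded, a subsequence converges to a pair $(\langle x\rangle^2\mu+\Lambda,\pi)$. Here $\mu$ is a probability measure, $\Lambda$ is carried by the sphere, and $\pi$ is a point measure. Any finite family of points $z_i$ of $\pi$ is a limit of points of the approximating point measures, whose contribution to the first entry tends to $\sum|z_i|^2\delta_{z_i/|z_i|}$. Hence $\Lambda\ge\Lambda_\pi$, and the limit is the profile $(\mu,\Lambda-\Lambda_\pi,\pi)$. Local compactness follows because the energy is continuous. ∎

A linear map $\ell:\mathbb R^m\to\mathbb R^k$ sends $\omega$ to the profile $\omega_\ell$ defined by $\langle\omega_\ell,g\rangle=\langle\omega,g\circ\ell\rangle$ and by the condensate formed by the nonzero $\ell(z_i)$. This operation commutes with both convergences. For instance, a profile $\zeta$ in the variables $(x,y)$ has marginals $\zeta_x$ and $\zeta_y$. We also write $\|\ell\|_\zeta:=\langle\zeta,|\ell|^2\rangle^{1/2}$, which is a seminorm in $\ell$.

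**3.2. Approximation of plans.** The next lemma says that a large particle system can reproduce any splitting of the bulk and of the defect. By definition, a joint profile attaches only one vector to each point of the condensate.

Lemma 3.3 (Lifting). *Let $\mathbf x^N\to\omega\in\mathscr S_m$, and let $\gamma\in\mathscr S_{m+k}$ be a profile in the variables $(x,p)$ with $\gamma_x=\omega$. Then there are $\mathbf p^N\in(\mathbb R^k)^N$ such that $(\mathbf x^N,\mathbf p^N)\to\gamma$.*

*Proof.* **Step 1:** We simplify $\gamma$. By a diagonal argument, the set of $\gamma$ for which the conclusion holds is closed.

For $g\in\mathcal C_{m+k}$, the function $\hat g(x,v):=g(x,\langle x\rangle v)/\langle x\rangle^2$ extends continuously to $\overline{\mathbb R^m}\times\mathbb R^k$, and $|\hat g|\le C(1+|v|^2)$. Put $v=p/\langle x\rangle$ on the bulk of $\gamma$, and $v=p/|x|$ on the part of its defect where $x\ne0$. These two parts contribute $\int\hat g\,d\widetilde M$ to $\langle\gamma,g\rangle$, for a finite measure $\widetilde M$ with $\int|v|^2d\widetilde M<\infty$. The first marginal of $\widetilde M$ is $M:=\langle x\rangle^2\mu+\lambda$. The rest of $\gamma$ consists of its defect on $\{x=0\}$ and of its condensate $\sum_l\delta_{(z_l,r_l)}$.

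Each of the following changes preserves $\gamma_x$ and moves $\gamma$ as little as we wish.

- Replace $v$ by an approximation with finitely many values.
- Replace $r_l$ by $0$ for large $l$, discarding the points that become $(0,0)$.
- Approximate the defect on $\{x=0\}$ by finitely many atoms $a\delta_\theta$, and replace each atom by $n$ condensate points $\sqrt{a/n}\,\theta$, with $n$ large.

We may therefore assume that there is no defect on $\{x=0\}$, that only finitely many $r_l$ are nonzero, and that $\widetilde M=\sum_{j\le n}M_j\otimes\delta_{v_j}$ with $\sum_jM_j=M$.

**Step 2:** We treat the condensate. Choose $\varepsilon_N\to0$ slowly. By vague convergence, the particles with $|x_i^N|>\varepsilon_N\sqrt N$ can be matched with the points $z_l$ such that $|z_l|>\varepsilon_N$, in such a way that their number is $o(N)$ and

$$\sum_l\big|x^N_{i(l)}/\sqrt N-z_l\big|^2\to0.$$

Match each of the finitely many points $(0,r_l)$ with a further particle whose position stays bounded. Set $p^N_{i(l)}:=\sqrt N\,r_l$. The matched particles produce the condensate of $\gamma$ in the limit, and their contribution to $\frac1N\sum_ig(x_i^N,p_i^N)$ tends to $\sum_lg_\infty(z_l,r_l)$.

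**Step 3:** We treat the other particles. Their weights $w_i:=\langle x_i^N\rangle^2/N$ tend to zero uniformly, and $\sum_iw_i\delta_{x_i^N}\to M$ on $\overline{\mathbb R^m}$. Partition $\overline{\mathbb R^m}$ into finitely many small sets $B$ with $M(\partial B)=0$. In each $B$, distribute the particles into $n$ classes whose total weights tend to $M_1(B),\dots,M_n(B)$. If the partition is refined slowly with $N$, the weighted measure of class $j$ converges to $M_j$.

On class $j$, set $p_i^N:=\langle x_i^N\rangle v_j$. These particles create no condensate, and their contribution tends to $\int\hat g\,d\widetilde M$. ∎

Corollary 3.4 (Density and gluing). *Every profile is a limit of configurations. Moreover, let $\zeta$ be a profile, $\ell$ a linear map, and $\Gamma$ a profile in the variables $(a,b)$ with $\Gamma_a=\zeta_\ell$. Then $\zeta$ has an extension $\tilde\zeta$, with the additional variable $b$, such that $\tilde\zeta_{(\ell,b)}=\Gamma$.*

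*Proof.* The first claim is Lemma 3.3 with $\mathbf x^N=0$. For the second, approximate $\zeta$ by configurations, lift their images under $\ell$ to $\Gamma$, and extract a joint limit by Lemma 3.2. ∎

**4. The Hamilton-Jacobi equation on profiles.** Let $\gamma\in\mathscr S_{2d}$ be a profile in the variables $(x,p)$, and let $\mu$ be the bulk of $\gamma_x$. The function $h(\cdot,\cdot,\mu)$ belongs to $\mathcal C_{2d}$, with homogeneous part $h_\infty(p)$. We define

$$\mathcal H(\gamma):=\langle\gamma,h(\cdot,\cdot,\mu)\rangle.$$

Its three terms are those of (1.5). Convergence to a profile implies $W_1$-convergence of the empirical measures to the bulk. Therefore

$$(\mathbf x^N,\mathbf p^N)\to\gamma\quad\Longrightarrow\quad H(\mathbf x^N,\mathbf p^N)\to\mathcal H(\gamma).\tag{4.1}$$

For a profile $\zeta$ in the variables $(x,y,p,q)$ with bulk $\beta$, we have

$$|\mathcal H(\zeta_{(x,q)})-\mathcal H(\zeta_{(y,p)})|\le C_0(1+\|p\|_\zeta+\|q\|_\zeta)\Big(\|p-q\|_\zeta+\|x-y\|_{L^2(\beta)}\Big).\tag{4.2}$$

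Indeed, the estimate in the momentum follows from (2.1), (4.1) and density. The position enters $\mathcal H$ only through the bulk.

**4.1. Definition of viscosity solutions.** We call $u:[0,T]\times\mathscr S_d\to\mathbb R$ *$L$-Lipschitz* if

$$|u(t,\zeta_x)-u(s,\zeta_y)|\le L\big(|t-s|+\|x-y\|_\zeta\big)\qquad\forall s,t\in[0,T],\ \zeta\in\mathscr S_{2d}.$$

Gradients are represented by plans, as is done on Wasserstein spaces in [5, 6].

Definition 4.1 (Viscosity solution). *A pair $(a,\gamma)\in\mathbb R\times\mathscr S_{2d}$ is a* supergradient *of $u$ at $(t,\gamma_x)$, with $0<t<T$, if there is $\alpha\ge0$ such that*

$$u(s,\Gamma_y)\le u(t,\gamma_x)+a(s-t)+\langle\Gamma,p\cdot(y-x)\rangle+\alpha\big(\|y-x\|_\Gamma^2+|s-t|^2\big)\tag{4.3}$$

*for all $s$ in a neighborhood of $t$ and all $\Gamma\in\mathscr S_{3d}$ with $\Gamma_{(x,p)}=\gamma$.* Subgradients *are defined by the reverse inequality, with $-\alpha$ in place of $\alpha$. A Lipschitz function is*

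- *a* subsolution *of (1.5) if it is upper semicontinuous and $-a+\mathcal H(\gamma)\le0$ for all its supergradients;*
- *a* supersolution *if it is lower semicontinuous and $-a+\mathcal H(\gamma)\ge0$ for all its subgradients;*
- *a* solution *if it is both.*

Taking $y=x-\varepsilon p$ in (4.3) shows that supergradients of an $L$-Lipschitz function satisfy $\|p\|_\gamma\le L$. The same holds for subgradients.

**4.2. Comparison principle.** As in [2], the maximum in the doubling of variables is attained by compactness. We allow for a shift at infinity, which will be used in Section 5. For $R\ge0$, write $\omega\sim_R\omega'$ if these profiles are the marginals of some $\zeta$ such that $\zeta_{x-y}$ has bulk $\delta_0$ and energy at most $R^2$. For $R=0$, this means $\omega=\omega'$.

Proposition 4.2 (Comparison principle). *Assume Hypothesis 1.3. Let $u$ be a subsolution and $v$ a supersolution of (1.5), and let $R\ge0$. If the inequality $u(t,\omega)\le v(t,\omega')$ holds for all $\omega\sim_R\omega'$ at $t=T$, then it holds for all such pairs at every $t\in[0,T]$.*

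*Proof.* Suppose that it fails at some time, which we may take in $(0,T)$. Let $L$ be a common Lipschitz constant. Let $\mathscr Z$ be the closed set of profiles $\zeta$ in the variables $(x,y,w)$ such that $\zeta_w$ has bulk $\delta_0$ and energy at most $R^2$. Put $e:=\|x-y-w\|_\zeta$ and

$$\Phi(t,s,\zeta):=u(t,\zeta_x)-v(s,\zeta_y)-\alpha\big(e^2+|t-s|^2\big)-\varepsilon\|x\|_\zeta^2-\frac\eta t.$$

There are $\eta,m>0$ such that $\sup\Phi\ge m$ for all small $\varepsilon>0$ and all $\alpha\ge1$.

**Point of maximum.** Since $\zeta_{y+w}\sim_R\zeta_y$, the terminal inequality gives

$$u(t,\zeta_x)-v(s,\zeta_y)\le L\big(e+(T-t)+(T-s)\big).\tag{4.4}$$

On $\{\Phi\ge0\}$, the quantities $e$, $\varepsilon\|x\|_\zeta^2$ and $\eta/t$ are thus bounded independently of $\alpha$ and $\varepsilon$. By Lemma 3.2 and semicontinuity, $\Phi$ attains its maximum at some $(t,s,\zeta)$, with $t>0$. If $t=T$ or $s=T$, then (4.4) yields $\Phi\le L^2/(2\alpha)$. Comparison with the point $(t,t,\zeta)$ gives $|t-s|\le L/\alpha$. Hence $t,s\in(0,T)$ for large $\alpha$.

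**Use of the equation.** Set $p:=2\alpha(x-y-w)$, $q:=p+2\varepsilon x$ and $a:=2\alpha(t-s)$. Let $\Gamma$ be any profile in the variables $(x,q,x')$ extending $\zeta_{(x,q)}$, and glue it to $\zeta$ by Corollary 3.4. The resulting marginal in $(x',y,w)$ belongs to $\mathscr Z$. Writing that it does not increase $\Phi$, and expanding the squares, we find that $(a-\eta/t^2,\zeta_{(x,q)})$ is a supergradient of $u$. In the same way, $(a,\zeta_{(y,p)})$ is a subgradient of $v$.

It follows that $\|p\|_\zeta,\|q\|_\zeta\le L$, so that $e\le L/(2\alpha)$. Moreover $w=0$ on the bulk of $\zeta$. The two viscosity inequalities and (4.2) give

$$\frac\eta{T^2}\le\mathcal H(\zeta_{(y,p)})-\mathcal H(\zeta_{(x,q)})\le C_0(1+2L)\Big(2\varepsilon\|x\|_\zeta+\frac L{2\alpha}\Big).$$

As $\varepsilon\|x\|_\zeta=O(\sqrt\varepsilon)$, this is impossible for small $\varepsilon$ and large $\alpha$. ∎

**4.3. Convergence of the particle systems.**

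Theorem 4.3. *Assume Hypotheses 1.2 and 1.3, and let $\mathfrak J$ be continuous at infinity. Then (1.5) has a unique solution $\mathcal V$, in the sense of Definition 4.1, such that*

$$\mathcal V(T,\mu,\lambda,\pi)=\overline{\mathfrak J}(\mu,\lambda+\Lambda_\pi).$$

*Moreover, $V_N(t,\mathbf x^N)\to\mathcal V(t,\omega)$ uniformly in $t$ whenever $\mathbf x^N\to\omega$. In particular, $V_N(t,\mathbf x^N)\to\mathcal V(t,\mu,0,0)$ if $W_2(\mu_{\mathbf x^N},\mu)\to0$.*

*Proof.* We use the half-relaxed limits of Barles and Perthame [3]. Let $u(t,\omega)$ be the supremum of $\limsup V_N(t,\mathbf x^N)$ over all sequences $\mathbf x^N\to\omega$. Define $v$ likewise, with the infimum and the lower limit.

By a diagonal argument, these extrema are attained, $u$ is upper semicontinuous and $v$ is lower semicontinuous. Both functions are Lipschitz, by Lemma 3.3 and the uniform Lipschitz bound on $V_N$. Both take the stated terminal value, because $\mathfrak J$ is continuous at infinity.

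Let $(a,\gamma)$ be a supergradient of $u$ at $(t,\omega)$. Choose $\mathbf x^N\to\omega$ with $V_N(t,\mathbf x^N)\to u(t,\omega)$. By Lemma 3.3, choose $\mathbf p^N$ with $(\mathbf x^N,\mathbf p^N)\to\gamma$. Let $(s_N,\mathbf y^N)$ maximize

$$V_N(s,\mathbf y)-a(s-t)-\langle\mathbf p^N,\mathbf y-\mathbf x^N\rangle-(\alpha+1)\big(\|\mathbf y-\mathbf x^N\|^2+|s-t|^2\big)$$

over $\mathbf y\in E_N$ and $s$ in a small closed interval around $t$. The maximizers are bounded. Along a subsequence, $s_N\to s$ and $(\mathbf x^N,\mathbf p^N,\mathbf y^N)\to\Gamma$.

The maximum is at least $V_N(t,\mathbf x^N)$. Passing to the limit and using (4.3), we obtain

$$u(t,\omega)\le u(t,\omega)-\|y-x\|_\Gamma^2-|s-t|^2.$$

Thus $s_N\to t$ and $\|\mathbf y^N-\mathbf x^N\|\to0$. The viscosity inequality for $V_N$ and (2.1) give $-a+H(\mathbf x^N,\mathbf p^N)\le o(1)$. By (4.1), $u$ is a subsolution.

Symmetrically, $v$ is a supersolution. Proposition 4.2 with $R=0$ gives $u\le v$, so that $u=v$. It also gives uniqueness. The convergence is uniform in $t$ by the Lipschitz bound. ∎

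**5. Characterisation of the validity of the mean field limit.** By the uniform Lipschitz bound and the separability of $E$, any sequence of integers has a subsequence along which

$$V_N(t,\Pi_NX)\to U(t,X)\qquad\forall(t,X)\in[0,T]\times E,\tag{5.1}$$

for some Lipschitz function $U$ with $U(T,\cdot)=\mathfrak J$. Being symmetric, the $V_N$ are uniformly $W_2$-Lipschitz functions of the empirical measure. Hence $U$ depends only on the law, and $V_N(t_N,\mathbf x^N)-U(t_N,\mathbf x^N)\to0$ whenever the measures $\mu_{\mathbf x^N}$ are relatively compact for $W_2$. Property (1.3) means that every such $U$ equals $V$.

The first part of the next lemma is the argument of [15].

Lemma 5.1. *Assume Hypotheses 1.2 and 1.3, and let $U$ be as in (5.1).*

1. *If $V_N(t_N,\mathbf x^N)-U(t_N,\mathbf x^N)\to0$ for all bounded sequences, then $U=V$.*
2. *If $h_\infty\ge0$, then $U\le V$.*

*Proof.* Let $U-\varphi$ have a local maximum at $(t_0,X_0)\in(0,T)\times E$, with $\varphi$ of class $C^1$. We may assume that the maximum is $0$, and that $U-\varphi\le-|t-t_0|^2-\|X-X_0\|^2$ on a small closed ball.

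In the first case, let $(t_N,\mathbf x^N)$ maximize $V_N-\varphi$ over the points of this ball with $\mathbf x\in E_N$. The maximum is at least $-o(1)$, so $(t_N,\mathbf x^N)\to(t_0,X_0)$. The gradient of $\varphi$ on $E_N$ is $\Pi_ND\varphi$, and it converges at these points to $D\varphi(t_0,X_0)$. Hence $U$ is a subsolution. It is a supersolution for the same reason, and so $U=V$.

In the second case, maximize instead

$$V_N-\varphi-N\big\|(|\mathbf x-\Pi_NX_0|-1)^+\big\|^2.$$

The penalty stays bounded at the maximizers. Thus $|\mathbf x^N|\le|\Pi_NX_0|+1$ up to an error that vanishes in $L^2$, and the laws of $\mathbf x^N$ are relatively compact for $W_2$. As before, $(t_N,\mathbf x^N)\to(t_0,X_0)$.

The gradient $P_N$ of the penalized test function satisfies $\|P_N\|\le L$, where $L$ is the Lipschitz constant of $V_N$. It equals $\Pi_ND\varphi(t_N,\mathbf x^N)$ outside the set $S_N:=\{|\mathbf x^N-\Pi_NX_0|>1\}$, whose measure tends to zero. Since $h_\infty\ge0$, the contribution of $S_N$ to $H(\mathbf x^N,P_N)$ is at least $-\delta L^2-C_\delta|S_N|$. As $\delta$ is arbitrary,

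$$\liminf_NH(\mathbf x^N,P_N)\ge H\big(X_0,D\varphi(t_0,X_0)\big).$$

So $U$ is a subsolution, and $U\le V$. ∎

**5.1. Case of weakly continuous terminal cost.**

Theorem 5.2. *Assume Hypotheses 1.2 and 1.3, and let $\mathfrak J$ be $\Theta$-continuous. Then $\mathcal V(t,\mu,\lambda,\pi)=V(t,\mu)$. Consequently, $V_N(t,\mathbf x^N)\to V(t,\mu)$ whenever $\mu_{\mathbf x^N}\to\mu$ in $\Theta$.*

*Proof.* The terminal value of $\mathcal V$ depends only on the bulk. Hence Proposition 4.2 applies to $u=v=\mathcal V$ for every $R$. The relation $\sim_R$ is symmetric, and $(\mu,\lambda,\pi)\sim_R(\mu,0,0)$ for large $R$. Therefore $\mathcal V(t,\mu,\lambda,\pi)=\mathcal V(t,\mu,0,0)$, which is $U(t,\mu)$ by Theorem 4.3.

Let $(\mathbf x^N)$ be bounded. Along a subsequence, both the configurations $\mathbf x^N$ and the profiles $(\mu_{\mathbf x^N},0,0)$ converge, and their limits have the same bulk. Theorem 4.3 and the continuity of $\mathcal V$ give $V_N(t_N,\mathbf x^N)-U(t_N,\mathbf x^N)\to0$. By Lemma 5.1, $U=V$. The last claim follows from Lemma 3.2. ∎

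**5.2. Case of Hamiltonians that are convex at infinity.** To obtain $V\le U$, we must compare the Hamiltonian at a momentum $P$ and at its projection $\Pi_NP$. Jensen's inequality handles $h_\infty$. The nonconvex lower order terms are handled by the following lemma.

Lemma 5.3. *Let $X_N\in E$ and $\mathbf x^N,\mathbf y^N\in E_N$ be bounded sequences such that*

$$\|X_N-\mathbf y^N\|^2+\|\mathbf y^N-\mathbf x^N\|^2\le\inf_{\mathbf y\in E_N}\Big[W_2^2(\mathcal L(X_N),\mu_{\mathbf y})+\|\mathbf y-\mathbf x^N\|^2\Big]+o(1).$$

*Then $\mathbb E|X_N-\Pi_NX_N|\to0$.*

*Proof.* We omit the index $N$. After extraction, $\mathcal L(X)$ converges narrowly to some $\nu$. Choose $R_N\to\infty$ so slowly that the law of $F:=X\mathbf 1_{|X|\le R_N}$ converges to $\nu$ for $W_2$. The remainder $G:=X-F$ is supported on a set $S$ with $|S|\to0$. It is enough to prove that $\sigma^2:=\|F-\Pi F\|^2\to0$.

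Define a random element $F'\in E_N$ as follows. On each cell, independently, $F'$ takes the value of $F$ at a uniformly chosen point of that cell. Write $\mathbf E$ for the average over these choices. Then $\mathbf EF'=\Pi F$ and $\mathbf E\|F'-\Pi F\|^2=\sigma^2$.

The random measure $\mathcal L(F')$ has mean $\mathcal L(F)$, and its integral against a bounded function has variance $O(1/N)$. The functions $|F|^2$ and $\Pi(|F|^2)$ are uniformly integrable. It follows that $\mathbf E\,W_2^2(\mathcal L(F'),\nu)\to0$ and $\mathbf E\|F'\mathbf 1_S\|^2\to0$. The conditional laws of $F$ and $F'$ given $S^c$ converge to $\nu$ in the same sense. Coupling them optimally, and using the identity on $S$, we get

$$\mathbf E\,W_2^2\big(\mathcal L(X),\mathcal L(F'+G)\big)\to0.$$

Use $\mathbf y':=\mathbf y+\frac12(F'-\Pi F)$ as a competitor. Up to $o(1)$, the infimum in the statement is at most

$$\mathbf E\big[\|F'+G-\mathbf y'\|^2+\|\mathbf y'-\mathbf x\|^2\big]=\|\Pi F+G-\mathbf y\|^2+\|\mathbf y-\mathbf x\|^2+\frac{\sigma^2}2.$$

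On the other hand,

$$\|X-\mathbf y\|^2=\|\Pi F+G-\mathbf y\|^2+\sigma^2+2\langle F-\Pi F,G\rangle.$$

The last term tends to zero, since $\|(F-\Pi F)\mathbf 1_S\|\to0$. Hence $\sigma^2\le\sigma^2/2+o(1)$. ∎

Proposition 5.4. *Assume Hypotheses 1.2 and 1.3. If $h_\infty$ is convex, then (1.3) holds.*

*Proof.* A convex 2-homogeneous function is nonnegative, so $U\le V$ by Lemma 5.1. Suppose that $U<V$ somewhere. For $X\in E$ and $\mathbf x,\mathbf y\in E_N$, consider

$$\Phi_N:=V(t,X)-V_N(s,\mathbf x)-\alpha\big(\|X-\mathbf y\|^2+\|\mathbf y-\mathbf x\|^2+|t-s|^2\big)-\varepsilon\|\mathbf x\|^2-\frac\eta t.$$

There are $\eta,m>0$ such that $\liminf_N\sup\Phi_N\ge m$ for all small $\varepsilon$ and all $\alpha\ge1$. We keep $\alpha$ and $\varepsilon$ fixed while $N\to\infty$.

We have $V(t,X)-V_N(s,\mathbf x)\le L(\|X-\mathbf x\|+2T-t-s)$. Hence $\{\Phi_N\ge0\}$ is bounded uniformly in $N$, and on this set $\varepsilon\|\mathbf x\|^2+\eta/t\le C$, with $C$ independent of $\alpha$ and $\varepsilon$.

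By Stegall's principle [20], a continuous function that is bounded above on a closed bounded convex subset of a Hilbert space attains its maximum after an arbitrarily small linear perturbation. We apply it to $\Phi_N$, on such a set containing a neighborhood of $\{\Phi_N\ge0\}$, with a perturbation of norm at most $1/N$. At the resulting point, $\Phi_N\ge\sup\Phi_N-o(1)$. As in Proposition 4.2, $t,s\in(0,T)$ if $\alpha$ is large.

Put $P:=2\alpha(X-\mathbf y)$. Optimality in $\mathbf y$ gives $2\alpha(\mathbf y-\mathbf x)=\Pi_NP+o(1)$. Up to $o(1)$, the momentum is therefore $P$ for $V$ and $\Pi_NP-2\varepsilon\mathbf x$ for $V_N$. In particular, $\|P\|\le L+o(1)$ and $\|X-\mathbf x\|\le L/\alpha+o(1)$. The viscosity inequalities and (2.1) yield

$$\frac\eta{T^2}\le H(X,\Pi_NP)-H(X,P)+C\big(\alpha^{-1}+\sqrt\varepsilon\big)+o(1).\tag{5.2}$$

Since $V$ depends only on the law, near maximality in $(X,\mathbf y)$ gives the assumption of Lemma 5.3. Hence $P-\Pi_NP=2\alpha(X-\Pi_NX)$ tends to zero in measure.

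Write $h=h_\infty+k$. Jensen's inequality gives $\mathbb Eh_\infty(\Pi_NP)\le\mathbb Eh_\infty(P)$. Fix $\theta>0$. On the set $\{|P-\Pi_NP|\le\theta\}$, the two integrals of $k$ differ by at most $C\theta$. The complement has vanishing measure, so there they differ by at most $2\delta L^2+o(1)$. As $\theta$ and $\delta$ are arbitrary,

$$\limsup_N\big[H(X,\Pi_NP)-H(X,P)\big]\le0.$$

This contradicts (5.2) for large $\alpha$ and small $\varepsilon$. ∎

**5.3. General case.** We now build a cost that rewards the displacement of an undivided cluster. It is convenient to use the time to go $\tau=T-t$ and the homogeneous equation

$$\partial_\tau v+H_\infty(Dv)=0,\qquad H_\infty(P):=\mathbb E\,h_\infty(P).\tag{5.3}$$

Suppose that there are a unit vector $\bar p$ and a bounded random vector $Q$ such that

$$\mathbb EQ=\bar p,\qquad h_0:=h_\infty(\bar p)>0,\qquad h_1:=\mathbb E\,h_\infty(Q)<h_0.\tag{5.4}$$

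Let $M$ be a bound for $|Q-\bar p|$, and let $K:=1+2M$. Define

$$J(X):=\inf\Big\{\sqrt{|A|}\ \bar p\cdot w+K\|(X-w)\mathbf 1_A\|\ \Big|\ w\in\mathbb R^d,\ A\subset(0,1)\text{ measurable},\ |A|>0\Big\}.\tag{5.5}$$

Lemma 5.5. *Assume Hypothesis 1.3 and (5.4). The function $J$ is $K$-Lipschitz and depends only on the law. The solution $v$ of (5.3) with $v(0,\cdot)=J$ satisfies $v(\tau,0)=-\tau h_*$ for some $h_*<h_0$.*

*Proof.* **Step 1:** We give a first lower bound. Let $\xi(X):=(-\bar p\cdot X)^+$ and $r(X):=\|\xi(X)\|$. For given $(A,w)$, denote by $I$ the expression minimized in (5.5), and put $D:=\|(X-w)\mathbf 1_A\|$. By the Cauchy-Schwarz inequality,

$$I\ge-\|\xi(X)\mathbf 1_A\|+2MD.\tag{5.6}$$

Thus $J\ge-r$. It follows that $J$ is finite and $K$-Lipschitz. It is positively 1-homogeneous and invariant under measure preserving bijections, so it depends only on the law. By uniqueness, $v$ is 1-homogeneous in $(\tau,X)$. Hence $v(\tau,0)=-\tau h_*$ for some $h_*$.

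The function $-r$ is concave. Its supergradients have the form $\eta\bar p$, with $\eta\ge0$ and $\|\eta\|\le1$, and $H_\infty(\eta\bar p)=h_0\|\eta\|^2\le h_0$. Therefore

$$-\kappa\,r(X)-\kappa^2h_0\tau\quad\text{is a subsolution of (5.3) for each }\kappa\ge0.\tag{5.7}$$

In particular, $v\ge-r-h_0\tau$.

**Step 2:** We show that splitting improves this bound. Fix $X_0$ with $r_0:=r(X_0)>0$, and set $\eta:=\xi(X_0)/r_0$. As $J$ and $v$ depend only on the law, we may assume that $Q$ is defined on $(0,1)$ and is independent of $X_0$. We claim that

$$J(X)\ge\langle X,\eta Q\rangle-(1+8M^2)\frac{\rho^2}{r_0}\qquad\text{if }\rho:=\|X-X_0\|\le r_0.\tag{5.8}$$

Fix $(A,w)$, and write $\xi=\xi(X)$ and $\theta:=\|\eta\mathbf 1_{A^c}\|\le1$. We have $\|\xi\|\le2r_0$ and $r_0\theta\le\|\xi\mathbf 1_{A^c}\|+\rho$. Hence

$$\|\xi\|-\|\xi\mathbf 1_A\|\ge\frac{\|\xi\mathbf 1_{A^c}\|^2}{4r_0}\ge\frac{r_0\theta^2}8-\frac{\rho^2}{4r_0}.$$

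Moreover $\|\xi\|^2\le r_0^2-2r_0\langle X-X_0,\eta\bar p\rangle+\rho^2$, and $\langle X_0,\eta\bar p\rangle=-r_0$. Since $2r_0\|\xi\|\le\|\xi\|^2+r_0^2$, we get

$$-r(X)\ge\langle X,\eta\bar p\rangle-\frac{\rho^2}{2r_0}.\tag{5.9}$$

Together with (5.6), these estimates give

$$I\ge\langle X,\eta\bar p\rangle+\frac{r_0\theta^2}8+2MD-\frac{\rho^2}{r_0}.\tag{5.10}$$

Let $Z:=Q-\bar p$. By independence, $\langle X_0,\eta Z\rangle=0$, so that

$$\langle X,\eta Z\rangle=\langle(X-X_0)\mathbf 1_{A^c},\eta Z\rangle+\langle(X-w)\mathbf 1_A,\eta Z\rangle+\langle(w-X_0)\mathbf 1_A,\eta Z\rangle.$$

The first two terms are at most $M\rho\theta$ and $MD$. For the third, put $a:=\mathbb E[\mathbf 1_A\mid X_0]$. Since $\mathbb E[Z\mid X_0]=0$,

$$\big|\mathbb E[\mathbf 1_AZ\mid X_0]\big|\le M\min(a,1-a)\le M\sqrt{a(1-a)}.$$

By the Cauchy-Schwarz inequality, the third term is at most $M\|(w-X_0)\mathbf 1_A\|\,\theta\le M(\rho+D)\theta$. Altogether, $\langle X,\eta Z\rangle\le2M\rho\theta+2MD$. Now (5.8) follows from (5.10) and the inequality $r_0\theta^2/8-2M\rho\theta\ge-8M^2\rho^2/r_0$.

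**Step 3:** We propagate the gain to the origin. Let $c$ be the speed in (2.2) for the Lipschitz constant $K$. By homogeneity and independence, $H_\infty(\eta Q)=h_1$. Thus $\langle X,\eta Q\rangle-h_1\tau$ solves (5.3). From (5.8) and (2.2),

$$v(\sigma,X_0)\ge-r_0-h_1\sigma-(1+8M^2)\frac{c^2\sigma^2}{r_0}\qquad\text{if }c\sigma\le r_0.$$

We may therefore fix $\sigma>0$ so small that, with $g:=\sigma(h_0-h_1)/2$,

$$v(\sigma,X)\ge-r(X)-h_0\sigma+g\qquad\text{whenever }r(X)\ge h_0.$$

Let $\delta:=\min(1/2,g/c)$. We combine the last estimate with Step 1, which covers the case $r(X)<h_0$, and obtain

$$v(\sigma,X)\ge-(1-\delta)r(X)-(\sigma+\delta)h_0\qquad\text{for }\|X\|\le c.\tag{5.11}$$

Apply (2.2) on $[\sigma,\sigma+1]$, with the subsolution (5.7) for $\kappa=1-\delta$. This gives

$$v(\sigma+1,0)\ge-(\sigma+1)h_0+\delta(1-\delta)h_0,$$

and so $h_*<h_0$. ∎

Theorem 5.6. *Assume Hypothesis 1.3. The mean field limit (1.3) holds for every $W_2$-Lipschitz terminal cost if and only if $h_\infty$ is convex or concave.*

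*If $h_\infty$ is neither, then for each $R>0$ and $t_0\in[0,T)$ there is a Lipschitz cost such that*

$$|V_N(t,\mathbf x)-V(t,\mu_{\mathbf x})|\ge1\qquad\text{for all }N\ge1,\ t\in[0,t_0],\ \|\mathbf x\|\le R.$$

*Proof.* Replacing $(h,\mathfrak J)$ by $(-h(x,-p,\mu),-\mathfrak J)$ changes the signs of $V$ and $V_N$, and exchanges convexity with concavity. Sufficiency thus follows from Proposition 5.4.

Suppose that $h_\infty$ is neither convex nor concave. By the same symmetry, we may assume that it takes a positive value. We check (5.4). If $h_\infty\ge0$, any violation of the convexity inequality gives (5.4) after rescaling. Otherwise, choose a unit vector $\bar p$ and a vector $q$ with $h_\infty(\bar p)>0>h_\infty(q)$. Let $Q$ equal $q/\sqrt\varepsilon$ with probability $\varepsilon$, and $(\bar p-\sqrt\varepsilon q)/(1-\varepsilon)$ with probability $1-\varepsilon$. Then $\mathbb EQ=\bar p$ and $\mathbb Eh_\infty(Q)\to h_\infty(q)+h_\infty(\bar p)$ as $\varepsilon\to0$. So (5.4) holds for small $\varepsilon$.

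Take $\mathfrak J:=\kappa J$, with $J$ given by (5.5) and $\kappa>0$. The function $\kappa v(\kappa\tau,X)$ solves (5.3) and is $\kappa K$-Lipschitz in $X$. Since $|H(X,P)-H_\infty(P)|\le\delta\|P\|^2+C_\delta$, comparison and Lemma 5.5 give

$$V(T-\tau,X)\ge-\kappa^2h_*\tau-\kappa K\|X\|-(\delta\kappa^2K^2+C_\delta)\tau.$$

For $\mathbf x\in E_N$, choose in (5.5) the first cell for $A$, and $w=x_1$. This yields $J(\mathbf x)\le\bar p\cdot x_1/\sqrt N$. The right-hand side is linear. Its gradient has norm one, and $H_\infty$ takes the value $h_0$ there. Comparison on $E_N$ gives

$$V_N(T-\tau,\mathbf x)\le-\kappa^2h_0\tau+\kappa\|\mathbf x\|+(\delta\kappa^2+C_\delta)\tau.$$

With $\delta:=(h_0-h_*)/(4K^2)$, we conclude that

$$(V-V_N)(T-\tau,\mathbf x)\ge\Big(\frac{\kappa^2}2(h_0-h_*)-2C_\delta\Big)\tau-2\kappa K\|\mathbf x\|.$$

It remains to take $\kappa$ large. ∎

**5.4. A quadratic game with smooth cost.** We finally show that the limit in Theorem 4.3 can differ from $V$. Let $d=2$, write $x=(x',x'')$, and take

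$$h(p)=\tfrac12\big(|p'|^2-|p''|^2\big).\tag{5.12}$$

The minimizer moves the particles horizontally and the maximizer moves them vertically. Each pays the mean kinetic energy of that motion.

Proposition 5.7. *Let $h$ be given by (5.12). There is a cost $\mathfrak J(\mu)=F(\int g_1d\mu,\dots,\int g_kd\mu)$, with $F\in C_c^\infty(\mathbb R^k)$ and smooth $g_j\in\mathcal C_2$ with bounded Hessians, such that*

$$\sup_NV_N(0,0)<V(0,\delta_0).$$

*This cost is bounded, Lipschitz and continuous at infinity. In particular, $\mathcal V(0,\delta_0,0,0)<V(0,\delta_0)$.*

*Proof.* **Step 1:** We start with an explicit cost. Use the notation of Lemma 5.5 with $\bar p=(-1,0)$, so that $r(X)=\|(X')^+\|$ and $h_0=1/2$. Let $J:=-r+G$, where $G(\delta_0):=0$ and

$$G(\mu):=\mathbf m_2(\mu)^{-3/2}\iint\big|x'y'(x''y'-x'y'')\big|\,d\mu(x)\,d\mu(y).$$

The kernel is locally Lipschitz and 2-homogeneous in each variable. Hence $J$ is 1-homogeneous on $E$, Lipschitz with some constant $L$, and continuous at infinity. Let $v$ and $v_N$ solve (5.3) on $E$ and $E_N$ with datum $J$.

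If $x_i'=0$ for all $i\ge2$, then $G(\mu_{\mathbf x})=0$. Therefore

$$J(\mathbf x)\le\varphi(\mathbf x):=-\frac{x_1'}{\sqrt N}+L\Big(\frac1N\sum_{i\ge2}|x_i'|^2\Big)^{1/2}.$$

Every subgradient $P$ of $\varphi$ satisfies $P''=0$ and $\|P'\|\ge1$. So $\varphi-\tau/2$ is a supersolution, and $v_N(\tau,0)\le-\tau/2$.

**Step 2:** We bound $v$ from below. Let $X_0=(X_0',0)$ with $r_0=r(X_0)>0$. Let $Z=\pm1$ be centered and independent of $X_0$. Then

$$G(X)\ge\frac{\mathbb E[ZX'X'']\,\mathbb E[|X'|^2]-\mathbb E[Z|X'|^2]\,\mathbb E[X'X'']}{\|X\|^3}.$$

The right-hand side is smooth away from $0$, with Hessian bounded by $C/\|X\|$. At $X_0$ it vanishes, and its gradient is $(0,ZX_0'/\|X_0\|)$. Together with (5.9), this gives, for $\|X-X_0\|\le r_0/2$,

$$J(X)\ge\langle X,P\rangle-\frac C{r_0}\|X-X_0\|^2,\qquad P:=\Big(-\eta,\frac{ZX_0'}{\|X_0\|}\Big).$$

Here $\langle X_0,P\rangle=-r_0$ and $H_\infty(P)=0$. We also have $J\ge-r$.

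Now repeat Step 3 of Lemma 5.5 with $h_1=0$, and with the speed associated with the Lipschitz constant $L+2$. We obtain (5.11) at the points where $X''=0$. It then holds on the whole ball once $L\|X''\|$ is subtracted from its right-hand side. For the Hamiltonian (5.12), the function in (5.7) remains a subsolution after the same subtraction. We conclude that $v(\tau,0)=-\tau h_*$ with $h_*<1/2$.

**Step 3:** We regularize. Multiply $J$ by $\chi(\mathbf m_2/R^2)$, where $\chi$ is a smooth cutoff equal to one near zero. By homogeneity, the Lipschitz constant stays bounded as $R\to\infty$. By (2.2), the values $v(T,0)$ and $v_N(T,0)$ are unchanged for large $R$.

The new cost extends to a continuous function with compact support in $\overline{\mathscr P}_2$. The integrals of smooth $g\in\mathcal C_2$ with bounded Hessian separate the points of $\overline{\mathscr P}_2$. By the Stone-Weierstrass theorem and a further cutoff in $\mathbf m_2$, this cost is a uniform limit of costs of the announced form, with $g_1=|x|^2$. These are Lipschitz, because they vanish outside a ball. By (2.2), a uniform error $\varepsilon$ in the cost changes each solution by at most $\varepsilon$. The gap $T(1/2-h_*)$ therefore survives for small $\varepsilon$. ∎
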